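# Distribution-free calibration under covariate shift: a computational threshold for learning the likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study calibration, confidence intervals and prediction sets under covariate shift, with no assumptions on the label given the features. The standard approach estimates the likelihood ratio from unlabeled data and then reweights. We ask whether an efficient algorithm can avoid the first step, and find a threshold at error $\sqrt{\log n/n}$.

Any calibration algorithm with error $\varepsilon$ from $n$ labels yields an estimator of the ratio with $L^2$ error $\delta\gtrsim\sqrt\varepsilon$. The estimator runs the algorithm $\mathrm{poly}\cdot\exp(O(n\varepsilon^2/\delta^2))$ times on coin-flip labels, and this exponent is optimal for black-box reductions. Thus efficient root-$n$ inference always makes the ratio efficiently learnable.

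At slower rates the implication fails. Assuming indistinguishability obfuscation and one-way permutations, we construct large, bounded shifts that no efficient algorithm can detect from unlabeled data. An efficient algorithm nevertheless corrects them, for every label distribution, at rate $n^{-1/4+\gamma}$ for any fixed $\gamma>0$. A stronger obfuscation assumption extends this to every rate above the threshold.

## 1 Introduction

Let $\mathcal X$ be a feature space, $Y\in\{0,1\}$ a label, and $\eta(x)=\mathbb E[Y\mid X=x]$. Under covariate shift, labeled features come from a source distribution $P$, test features come from a target distribution $Q$, and $\eta$ is common to both. Target probabilities can then be written using the likelihood ratio $w=dQ/dP$:
$$\mathbb E_Q[Y\mid X\in A]=\frac{\mathbb E_P[w(X)\,Y\,1\{X\in A\}]}{\mathbb E_P[w(X)\,1\{X\in A\}]}.$$

Gupta, Podkopaev and Ramdas [1, Section 4.4] used this identity in a modular approach to distribution-free calibration. One first estimates $w$ from unlabeled data, and then runs weighted histogram binning. Consistency of the first step is their Condition (B). They suggested that when it cannot be met, distribution-free calibration is probably impossible too.

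Their remark does not mention running time. However, estimating $w$ is a learning problem, and can be intractable even with plenty of data. The modular approach loses no generality only if *efficient* calibration implies *efficient* estimation of $w$. We determine when this implication holds. It holds for every model of the shift if the calibration error is $O(\sqrt{\log n/n})$, and can fail otherwise (see Table 1 for the assumptions).

**Covariate shift setup.** A *shift model* $\mathcal F$ is any set of pairs $(P,Q)$ with $0\le w\le U$, where $U\ge1$ is known. The function $\eta:\mathcal X\to[0,1]$ is always unrestricted. An algorithm receives $n$ labeled source points, $k$ unlabeled points from each of $P$ and $Q$, and random bits. These inputs are independent, and together are denoted $\mathcal D$. We write $\langle f,g\rangle=\mathbb E_P[fg]$, $\|f\|^2=\langle f,f\rangle$ and $Q\eta=\mathbb E_Q[\eta(X)]$. All functions are taken to be measurable.

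Asymptotic statements concern sequences of models $\mathcal F_n$ with $U$ fixed, in which $k$ and the bit length of a feature are polynomial in $n$. *Efficient* means polynomial time in $n$.

We build on ideas of Klaassen [2], Sahai and Waters [3], and Juels and Wattenberg [4]. Section 5 discusses these and other related work. The Appendix gives the proofs in the order of the statements.

## 2 Calibration, confidence intervals and prediction sets under shift

### 2.1 Accuracy on the target distribution

Fix $\alpha\in(0,1/2)$ and a binning $\mathcal B:\mathcal X\to[B]$, for instance one obtained by discretizing a score. For a target test point $(X,Y)$, let $\pi_b=\mathbb E[Y\mid\mathcal B(X)=b]$. The following are quantitative versions of the three notions studied in [1].

**Definition 1.** An algorithm solves one of these tasks with *accuracy* $\varepsilon$ on $\mathcal F$ if the stated guarantee holds for every $(P,Q)\in\mathcal F$ and every $\eta$.

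- *Calibration.* It outputs $h:\mathcal X\to[0,1]$ with $\mathbb E\,\big|\mathbb E[Y\mid h(X),\mathcal D]-h(X)\big|\le\varepsilon$.
- *Confidence intervals (CIs).* It outputs intervals $C(1),\dots,C(B)$ of width at most $\varepsilon$, with $\Pr(\pi_{\mathcal B(X)}\in C(\mathcal B(X)))\ge1-\alpha$.
- *Prediction sets (PSs).* It outputs random sets $S(1),\dots,S(B)\subseteq\{0,1\}$ with $\Pr(Y\in S(\mathcal B(X)))\ge1-\alpha$. Moreover, $\mathbb E|S(\mathcal B(X))|$ is within $\varepsilon$ of the minimum over such rules that know $Q$ and $\eta$.

An efficient calibration algorithm must output an $h$ that can be evaluated efficiently. Our reductions use only the case $B=1$. Our constructions work for every binning and approximate $\pi_{\mathcal B(\cdot)}$, so they do not achieve calibration by being uninformative.

### 2.2 Estimating cell probabilities

All three tasks can be solved from estimates of $q(b,y)=\Pr(\mathcal B(X)=b,\,Y=y)$.

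**Proposition 1.** *Suppose $\widehat q\ge0$ satisfies $\mathbb E\|\widehat q-q\|_1\le e$ for a known $e$. Then calibration, CIs and PSs can be computed efficiently from $\widehat q$, with accuracies $e$, $2e/\alpha$ and $6e/\alpha$ respectively.*

Weighting the labeled points by an independent estimate $\widehat w\in[0,U]$ gives $\mathbb E\|\widehat q-q\|_1\le\mathbb E\|\widehat w-w\|+U\sqrt{2B/n}$. Thus consistency in $L^2(P)$, uniformly over $\mathcal F$, is all that the modular approach needs. We use this in place of the supremum norm of [1].

### 2.3 When must the likelihood ratio be learnt?

Table 1 summarizes the converse direction.

| Accuracy of an efficient algorithm | Must $w$ be efficiently learnable? | Result |
|---|---|---|
| $O(\sqrt{\log n/n})$ | Yes, to any fixed precision | Corollary 1 |
| $o(1)$ for calibration, in a model closed under mixing | Yes | Theorem 2 |
| $\gg\sqrt{\log n/n}$ | Not by any black-box reduction | Theorem 3 |
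| $n^{-1/4+\gamma}$ | No, assuming indistinguishability obfuscation and one-way permutations | Theorem 4(a) |
| $\gg\sqrt{\log n/n}$ | No, if the obfuscator also hides evasive circuits | Theorem 4(b) |

*Table 1: What uncertainty quantification implies about the likelihood ratio. The first three rows need no complexity assumptions.*

## 3 Relating uncertainty quantification to the likelihood ratio

Section 3.1 extracts $w$ from any nearly unbiased estimator of the target mean. Section 3.2 applies this to the three tasks. Section 3.3 gives a class of models in which the rate does not matter.

### 3.1 Extracting the ratio from an algorithm

Let $T=T(\mathcal D)$ take values in an interval of length $R\ge1$, and suppose that
$$|\mathbb E_\eta T-Q\eta|\le\varepsilon. \tag{1}$$
A calibration algorithm with accuracy $\varepsilon$ supplies such a statistic: evaluate $h$ at one more target point.

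We probe $T$ by flipping one label. A *context* $\omega$ consists of a uniform index $i\in[n]$, source features $X_1,\dots,X_n$, and the unlabeled data and random bits used by $T$. For $y\in\{0,1\}^n$, let $T_{\omega,y}(x,b)$ be the value of $T$ on the labeled sample $(X_j,y_j)_{j\le n}$ with its $i$th pair replaced by $(x,b)$. Define the *response function*
$$g_{\omega,y}(x)=n\,\{T_{\omega,y}(x,1)-T_{\omega,y}(x,0)\}.$$

If $T$ is an importance-weighted average, then $g_{\omega,y}$ is its weight function. A general $T$ may reveal nothing until the labels are correlated with $w$, and we cannot generate such labels without knowing $w$. We therefore try many random labelings and let unlabeled data select a useful one.

**Algorithm 1.** Set $H=nR$ and
$$\rho=\frac{\delta^2}{8(H+U)^2},\qquad J=\Big\lceil\frac1\rho\ln\frac{8U^2}{\delta^2}\Big\rceil,$$
$$M=\Big\lceil\Big(\frac{16UH}{\delta^2}\Big)^2e^{256n\varepsilon^2/\delta^2}\Big\rceil,\qquad N=\Big\lceil\Big(\frac{64UH}{\delta^2}\Big)^2\ln(2M)\Big\rceil.$$
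Start from $v\equiv1$, and repeat the following $J$ times with fresh data.

1. Draw a context $\omega$ and $M$ independent uniform labelings. Let $g_1,\dots,g_M$ be their response functions.
2. Draw $N$ points from each of $P$ and $Q$. Let $g$ be the $g_l$ that maximizes the empirical version of $\mathbb E_Q[g_l]-\mathbb E_P[vg_l]$.
3. Replace $v$ by $v+\rho(g-v)$, clipped to $[0,U]$.

Return $\widehat w=v$.

**Theorem 1.** *Let $0<32U\varepsilon\le\delta^2\le1$. Suppose that (1) holds for every $\eta$ with $\|\eta-\frac12\|\le8\varepsilon/\delta$. Then*
$$\mathbb E\|\widehat w-w\|^2\le\delta^2.$$
*Algorithm 1 uses $\mathrm{poly}(n,k,R,U,1/\delta)$ unlabeled points and no real labels. The number of calls to $T$ and of arithmetic operations is at most*
$$\mathrm{poly}(n,k,R,U,1/\delta)\cdot\exp(256\,n\varepsilon^2/\delta^2).$$

The algorithm does not need to know the model $\mathcal F$. Evaluating $\widehat w$ at a new point takes $2J$ calls. If running time is ignored, then any vanishing calibration error gives a consistent $\widehat w$, as anticipated in [1]. The rest of the paper concerns the exponential factor.

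### 3.2 Root-$n$ inference makes the ratio efficiently learnable

**Corollary 1.** *Suppose an efficient algorithm solves any one of the three tasks on $\mathcal F_n$, with $B=1$ and known accuracy $\varepsilon_n=O(\sqrt{\log n/n})$. Then for every fixed $\delta>0$, there is an efficient estimator based on unlabeled data with $\sup_{\mathcal F_n}\mathbb E\|\widehat w-w\|^2\le\delta^2$ for all large $n$. If $\varepsilon_n=o(\sqrt{\log n/n})$, there is an efficient estimator that is uniformly consistent.*

Thus computational hardness of learning $w$ to a fixed precision rules out efficient root-$n$ inference by any method. This includes methods that never form weights, such as matching, imputation and multicalibration.

### 3.3 Models closed under mixing

Call $\mathcal F$ *closed under mixing* if $(P,Q)\in\mathcal F$ implies $(\frac{P+Q}2,Q)\in\mathcal F$. The new likelihood ratio is $2w/(1+w)$. One example is the model in which $P$ is arbitrary and $w$ is an unknown increasing function of a linear index.

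**Theorem 2.** *Suppose that (1) holds for every $\eta$ when the source is $\frac{P+Q}2$ and the target is $Q$. Then $\mathrm{poly}(n,k,R,1/\varepsilon)$ unlabeled points, calls and operations suffice to construct $\widehat w$ with*
$$\mathbb E\|\widehat w-w\|^2\le11(1+U)^4\varepsilon.$$

No search over labelings is needed here, because the origin of a point in the mixture is already a label correlated with $w$.

## 4 Achieving calibration when the ratio cannot be learnt

An algorithm needs to know the shift only when the shift affects the answer. In that case its labeled sample carries information about the shift. Section 4.1 turns this observation into a binning method. Sections 4.2 and 4.3 show that the method can succeed where estimation from unlabeled data cannot.

### 4.1 Binning with a lock

Let $u:\mathcal X\to\{-1,1\}$ have mean zero under $P$, and let $w=1+\beta u$ for an unknown $\beta\in[0,1/2]$. An *$(m,\tau)$-lock* takes a list $\Sigma$ of at most $m$ points and a query $x$, and returns
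$$\Pi(\Sigma,x)=\begin{cases}u(x)&\text{if }\sum_{x'\in\Sigma}u(x')\le-\tau m,\\0&\text{otherwise.}\end{cases}$$
In the first case, $\Sigma$ *opens* the lock. The sign matters. Source points are balanced and target points lean positive, so neither sample helps to find an opening list.

*Locked binning* takes $m$ labeled points and $m$ target points. For each of the $2B$ cells $(b,y)$, it submits the features of the labeled points in that cell.

- If some cell opens the lock, then $u$ can be evaluated everywhere. The method sets $\widehat\beta$ to the mean of $u$ over the target points, and returns the cell frequencies weighted by $1+\widehat\beta u$.
- Otherwise it returns the unweighted cell frequencies.

**Proposition 2.** *Suppose the $m$ labeled points are independent, and the average of their laws is the labeled source law. For every $\eta$, locked binning satisfies*
$$\mathbb E\|\widehat q-q\|_1\le4\sqrt{B/m}+4\beta B\tau.$$

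As defined, a lock could be opened by repeating a single point. The locks used below reject such lists.

### 4.2 Impossibility result for black-box extraction

A *black-box extractor* has unlimited computing power, receives samples from $P$ and $Q$, and may call a calibration algorithm on inputs of its choice. Given a fresh $X\sim P$, it reports $\widehat w(X)$. Calls made after seeing $X$ are counted too.

**Theorem 3.** *Fix $n$, $\varepsilon\ge10/\sqrt n$ and $\delta\in(0,1/8]$. Consider a black-box extractor on $\mathcal X=[D]$ that uses $o(\sqrt D)$ samples and at most*
$$\tfrac1{20}\exp\!\Big(\frac{n\varepsilon^2}{2048\,\delta^2}\Big)$$
*calls. For all large $D$, there are a pair $(P,Q)$ with $\frac12\le w\le\frac32$, and a calibration algorithm with $k=n$ and accuracy $\varepsilon$ for this pair, such that $\mathbb E|\widehat w(X)-w(X)|>\delta$.*

Hence the exponent in Theorem 1 is optimal up to a constant factor, jointly in $n$, $\varepsilon$ and $\delta$. For fixed $\delta$, polynomially many calls suffice exactly when $n\varepsilon^2=O(\log n)$.

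### 4.3 Correcting an undetectable shift

Theorem 3 leaves open whether one could learn $w$ by inspecting the algorithm's code. We rule this out using cryptography.

An *indistinguishability obfuscator* (iO) rewrites circuits so that two equivalent circuits of the same size cannot be told apart [5]. It can be built from well-studied hardness assumptions [6]. A stronger requirement is that the obfuscator *hides evasive circuits* [7]. Appendix D states both precisely.

**Theorem 4.** *Assume that iO and one-way permutations exist. Consider either of two cases:*

*(a) $\tau_n=n^{-1/4+\gamma}$ for a fixed $\gamma\in(0,1/4)$;*

*(b) the obfuscator hides evasive circuits, and $\tau_n\le1$ is any known sequence with $n\tau_n^2/\log n\to\infty$.*

*There are efficiently samplable models $\mathcal F_n=\{(P_\theta,Q_{\theta,\beta}):\theta,\ \beta\in[0,\frac12]\}$, with $w=1+\beta u_\theta$ and $u_\theta\in\{-1,1\}$, for which the following holds.*

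1. *For every efficiently computable binning, an efficient algorithm solves all three tasks on $\mathcal F_n$ with accuracy $O(B\tau_n)$.*

*Moreover, there is an efficiently samplable prior on $\theta$ under which, at $\beta=\frac12$, the following hold given any polynomial number of unlabeled source and target points.*

2. *No efficient test can distinguish the target sample from a second source sample with non-negligible advantage.*
3. *Every efficient estimator based on these points has $\mathbb E|\widehat w(X)-w(X)|\ge\frac12-o(1)$ at a fresh $X\sim P_\theta$. This is the error of the guess $\widehat w\equiv1$.*
4. *Let $\eta=(1+u_\theta)/2$. Every convex combination of the labels, with coefficients computed efficiently from features alone, has expectation $\frac12+o(1)$. The target mean is $\frac34$.*

In these models, every efficient implementation of the modular approach has constant calibration error, while locked binning has vanishing error for every $\eta$. The obstacle is purely computational, since Theorem 1 recovers $w$ from polynomially many samples when $\tau_n\to0$.

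The construction attaches an obfuscated lock to every feature vector. The main difficulty is that opening lists do exist among the observed points, whereas iO only applies to circuits that agree on every input. To get around this, we mask $u$ with a secret codeword. Any opening list then determines the secret by list decoding, so the lock can be rewritten without storing it. We can then remove the secret from the experiment altogether.

## 5 Other related work

Importance weighting has been used for calibration in [1, 8, 9] and for prediction sets in [10, 11]. These works concern what a known or estimated ratio makes possible.

Robins and Ritov [12] and Ben-David and Urner [13] proved impossibility results when the selection mechanism or shift is essentially unrestricted. Balakrishnan, Kennedy and Wasserman [14] gave lower bounds over neighborhoods of pilot estimates. Gu, Yin, Cai and Fan [15] recently improved on double machine learning when one nuisance function cannot be estimated, using a model for the other. These results are statistical. We are not aware of an earlier computational threshold or separation between correcting a covariate shift and estimating it.

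The closest precursor of Theorem 1 is due to Klaassen [2]. He showed that a locally asymptotically linear estimator yields a consistent estimator of its influence function. Theorem 1 needs no asymptotic linearity, allows bias above the sampling error, and identifies the computational cost of that bias.

Flipping one label to obtain a predictor is the hybrid argument used by Vadhan [16] and Kothari and Livni [17] to relate learning and refutation. Their reductions are given informative labels, which ours lacks. Step 2 of Algorithm 1 uses the least-squares criterion of [18], and step 3 is a boosting update in the style of [19]. Using a point's origin as its label, as in Theorem 2, is standard in ratio estimation [20].

Kim et al. [21] showed that a multicalibrated source predictor can match the accuracy of propensity weighting. Theorem 4 shows that using the labels can also give a superpolynomial computational advantage. Its proof combines punctured programming and hidden triggers [3], masking by a codeword [4], and list decoding [22].

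## 6 Conclusion

Recovering the likelihood ratio from a calibration algorithm costs $\exp(\Theta(n\varepsilon^2/\delta^2))$ black-box calls, up to polynomial factors. Efficient root-$n$ inference therefore implies efficient ratio estimation. At slower rates, under cryptographic assumptions, a shift can be corrected efficiently even when it cannot be detected efficiently from unlabeled data.

One gap remains. With only iO and one-way permutations, our separation does not cover rates between the threshold and $n^{-1/4}$. The loss comes from the length of the list-decodable code.

**Takeaway message.** A root-$n$ guarantee with unrestricted labels already assumes that the likelihood ratio is learnable, whether or not the method estimates it. For slower guarantees, choosing the weights before looking at the labels can be a real restriction.

## 7 Broader impact

Our separating models are artificial, and the polynomial factors in Algorithm 1 are large. The results describe which general guarantees are possible. They do not suggest that importance weighting fails on ordinary data.

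# Appendix

Cryptographic definitions and the results we quote are collected in Appendix D.

## A Proof of Proposition 1

Write $d=\|\widehat q-q\|_1$ and $q(b)=q(b,0)+q(b,1)$. Let $\widehat\pi_b=\widehat q(b,1)/\widehat q(b)$, with $0/0=0$. Since $\widehat\pi_b\widehat q(b,0)=(1-\widehat\pi_b)\widehat q(b,1)$,
$$q(b)|\widehat\pi_b-\pi_b|=\big|\widehat\pi_bq(b,0)-(1-\widehat\pi_b)q(b,1)\big|\le\sum_y|\widehat q(b,y)-q(b,y)|.$$
Thus $\mathbb E|\widehat\pi_{\mathcal B(X)}-\pi_{\mathcal B(X)}|\le e$. Jensen's inequality gives the calibration claim for $h=\widehat\pi_{\mathcal B(\cdot)}$. Markov's inequality gives the CI claim for the intervals $\widehat\pi_b\pm e/\alpha$.

For PSs, let $\xi(b,y)\in[0,1]$ be the probability of omitting label $y$ in bin $b$. The miscoverage is $\mathrm{mis}_q(\xi)=\sum_{b,y}q(b,y)\xi(b,y)$. The expected size is $2-V_q(\xi)$, where $V_q(\xi)=\sum_{b,y}q(b)\xi(b,y)$. Replacing $q$ by $\widehat q$ changes $\mathrm{mis}$ by at most $d$, and $V$ by at most $2d$.

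Let $\widehat\xi$ solve the linear program of maximizing $V_{\widehat q}$ subject to $\mathrm{mis}_{\widehat q}\le\alpha$. If $\xi^*$ is the oracle rule, then $\frac\alpha{\alpha+d}\xi^*$ is feasible. Hence
$$V_q(\widehat\xi)\ge V_q(\xi^*)-2d/\alpha-4d,\qquad\mathrm{mis}_q(\widehat\xi)\le\alpha+d.$$
The rule $\frac\alpha{\alpha+e}\widehat\xi$ therefore has expected miscoverage at most $\alpha$. Its expected excess size is at most $4e/\alpha+4e\le6e/\alpha$. ∎

## B Proofs of results in Section 3

### B.1 Two lemmas

**Lemma 1.** *Let $\eta_t=\frac12+tr$ take values in $[0,1]$ for $0\le t\le t_*$, and suppose that (1) holds at $\eta_0$ and $\eta_{t_*}$. Let $\mathbb E_t$ denote expectation over a context $\omega$ and independent labels $y_j\sim\mathrm{Bernoulli}(\eta_t(X_j))$. Then*
$$\frac1{t_*}\int_0^{t_*}\mathbb E_t\langle r,g_{\omega,y}\rangle\,dt\ \ge\ \langle r,w\rangle-\frac{2\varepsilon}{t_*}.$$

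*Proof.* Let $F(t)=\mathbb E_{\eta_t}T$. Differentiating the product of the $n$ Bernoulli probabilities gives
$$F'(t)=\sum_{i=1}^n\mathbb E_t\big[r(X_i)\,(T|_{y_i=1}-T|_{y_i=0})\big]=\mathbb E_t\langle r,g_{\omega,y}\rangle.$$
The second equality holds because $X_i\sim P$ is independent of all inputs outside the $i$th pair. By (1), $F(t_*)-F(0)\ge t_*\langle r,w\rangle-2\varepsilon$. ∎

**Lemma 2.** *Let $\delta\le1$. Suppose that in each round, given the past and with $r=w-v$, a random function $g$ satisfies $|g|\le H$ and*
$$\mathbb E\langle r,g\rangle\ge\langle r,w\rangle-\tfrac12\|r\|^2-\tfrac38\delta^2. \tag{2}$$
*Then $J$ updates as in step 3 of Algorithm 1 give $\mathbb E\|v-w\|^2\le\delta^2$.*

*Proof.* Clipping cannot increase the distance to $w$. So the next residual $r'$ satisfies
$$\|r'\|^2\le\|r\|^2-2\rho\langle r,g-v\rangle+\rho^2(H+U)^2.$$
By (2), $\mathbb E\langle r,g-v\rangle\ge\frac12\|r\|^2-\frac38\delta^2$. Thus, given the past,
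$$\mathbb E\|r'\|^2\le(1-\rho)\|r\|^2+\tfrac78\rho\delta^2.$$
After $J$ rounds, the mean squared error is at most $e^{-\rho J}U^2+\frac78\delta^2\le\delta^2$. ∎

### B.2 Proof of Theorem 1

We verify (2). Condition on the past, and put $r=w-v$ and $a_l=\langle r,g_l\rangle$. Then $|r|\le U$ and $|a_l|\le UH$.

**Step 1 (A path of label distributions).** Let
$$t_*=\frac{8\varepsilon}{\delta\max(\|r\|,\delta)}.$$
Then $t_*U\le1/4$ and $t_*\|r\|\le8\varepsilon/\delta$, so Lemma 1 applies. Its error term satisfies
$$2\varepsilon/t_*=\tfrac14\delta\max(\|r\|,\delta)\le\tfrac14\|r\|^2+\tfrac14\delta^2. \tag{3}$$

**Step 2 (Comparison with uniform labels).** Fix $t\le t_*$. Given $\omega$, the likelihood ratio of $\eta_t$-labels to uniform labels is
$$\Lambda(y)=\prod_{j=1}^n\big(1+2t\,r(X_j)(2y_j-1)\big).$$
Under uniform labels it has conditional mean one, and
$$\mathbb E\Lambda^2=(1+4t^2\|r\|^2)^n\le e^{256n\varepsilon^2/\delta^2}.$$

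Let $\Lambda_l$ be its value at the $l$th labeling, and let $\overline\Lambda$ be the average of these values. Then
$$\frac1M\sum_l\Lambda_la_l\le\overline\Lambda\max_la_l\le\max_la_l+UH|\overline\Lambda-1|.$$
The left side has expectation $\mathbb E_t\langle r,g_{\omega,y}\rangle$. The $\Lambda_l$ are independent given $\omega$, so $\mathbb E|\overline\Lambda-1|\le\sqrt{\mathbb E\Lambda^2/M}$. By the choice of $M$,
$$\mathbb E\max_la_l\ge\mathbb E_t\langle r,g_{\omega,y}\rangle-\delta^2/16. \tag{4}$$

**Step 3 (Selection from unlabeled data).** Given the $g_l$, the empirical score $\widehat a_l$ has mean $a_l$ and is sub-Gaussian with variance proxy $2U^2H^2/N$. Hence
$$\mathbb E\max_l|\widehat a_l-a_l|\le2UH\sqrt{\ln(2M)/N}\le\delta^2/32.$$
The selected function therefore satisfies $\mathbb E\langle r,g\rangle\ge\mathbb E\max_la_l-\delta^2/16$. Averaging (4) over $t\in[0,t_*]$, and using Lemma 1 and (3), gives (2). Lemma 2 now yields the error bound.

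**Step 4 (Resources).** The algorithm uses $J(n+2k+2N)$ points. Since $\varepsilon/\delta\le1/32$, we have $256n\varepsilon^2/\delta^2\le n/4$, so $N$ is polynomial. Evaluating $v$ at a point takes at most $2J$ calls. The total number of calls and operations is thus $O(JN(M+J))$, apart from generating the inputs. ∎

### B.3 Proof of Corollary 1

For calibration, apply Theorem 1 directly. For the other two tasks, note that every $\eta$ considered in Theorem 1 has target mean $\mu=Q\eta$ satisfying
$$|\mu-\tfrac12|\le\|w\|\,\|\eta-\tfrac12\|\le\Delta:=8\sqrt U\,\varepsilon/\delta.$$

*Confidence intervals.* Take $\varepsilon=\varepsilon_n$. By Hoeffding's inequality, the median of $O_\alpha(\log(2U/\delta))$ independent midpoints is within $\varepsilon/2$ of $\mu$, except with probability $\delta/(32\sqrt U)$. Project this median onto $[\frac12-\Delta,\frac12+\Delta]$. The result has bias at most
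$$\frac\varepsilon2+2\Delta\cdot\frac\delta{32\sqrt U}=\varepsilon.$$

*Prediction sets.* Let $p_0=(1+2\alpha)/4$. Keep each label 1 with probability $2p_0$, change it to 0 otherwise, and run the algorithm. The target mean becomes $p=2p_0\mu$. When $\Delta$ is small, $p$ lies in a fixed compact subinterval of $(\alpha,1/2)$.

Write $a=\Pr(1\notin S)$ and $b=\Pr(0\notin S)$. The rule that omits only label 1, with probability $\alpha/p$, is valid. Definition 1 therefore gives
$$pa+(1-p)b\le\alpha,\qquad a+b\ge\alpha/p-\varepsilon_n.$$
It follows that $(1-2p)b\le p\varepsilon_n$, and hence $a=\alpha/p+O_\alpha(\varepsilon_n)$. The bounded statistic $T=1-\frac{p_0}{2\alpha}1\{1\notin S\}$ then satisfies
$$\mathbb ET=1-\frac1{4\mu}+O_\alpha(\varepsilon_n)=\mu-\frac{(\mu-\frac12)^2}\mu+O_\alpha(\varepsilon_n).$$

Take $\varepsilon$ to be a sufficiently large constant multiple of $\varepsilon_n$. When $\Delta\le1/4$ and $\delta^2\ge512U\varepsilon$, the quadratic term is at most $4\Delta^2\le\varepsilon/2$. So (1) holds for large $n$.

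In all three cases, the exponent in Theorem 1 is $O(n\varepsilon_n^2\log(2/\delta)/\delta^2)$. This is $O(\log n)$ for fixed $\delta\le1$. If $n\varepsilon_n^2=o(\log n)$, it remains $O(\log n)$ for a sequence $\delta_n\to0$ that decreases slowly enough. ∎

### B.4 Proof of Theorem 2

If $22\varepsilon>1$, the estimate $\widehat w\equiv1$ suffices. Otherwise let $\overline P=(P+Q)/2$ and $\overline w=dQ/d\overline P=2w/(1+w)$. We apply Lemmas 1 and 2 in $L^2(\overline P)$, with 2 in place of $U$.

Generate a point of $\overline P$ by tossing a fair bit $A$, then drawing $X$ from $Q$ if $A=1$ and from $P$ otherwise. Then $\mathbb E[2A\mid X]=\overline w(X)$.

In each round, draw $t$ uniformly from $[0,1/4]$. Label the points of a fresh context by
$$y_j\sim\mathrm{Bernoulli}\big(\tfrac12+t(2A_j-v(X_j))\big).$$
Their regression function is $\frac12+tr$, where $r=\overline w-v$. By Lemma 1, $g=g_{\omega,y}$ satisfies $\mathbb E\langle r,g\rangle\ge\langle r,\overline w\rangle-8\varepsilon$. Lemma 2 with $\delta^2=22\varepsilon$ gives $\mathbb E\|v-\overline w\|_{L^2(\overline P)}^2\le22\varepsilon$.

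Clip $v$ to $[0,2U/(1+U)]$ and set $\widehat w=v/(2-v)$. This map is $(1+U)^2/2$-Lipschitz on that interval. Since $P\le2\overline P$, the claimed bound follows. ∎

## C Proofs of results in Section 4

### C.1 Proof of Proposition 2

Let $\widetilde q$ be the cell frequencies weighted by the true $w$. They are unbiased, and their variances sum to at most $\|w\|^2/m\le5/(4m)$. Hence
$$\mathbb E\|\widetilde q-q\|_1\le\sqrt{5B/(2m)}.$$

If the lock opens, then $\|\widehat q-\widetilde q\|_1\le|\widehat\beta-\beta|$.

If it does not open, let $\sigma_{b,y}$ be the sum of $u$ over cell $(b,y)$, divided by $m$. Each $\sigma_{b,y}$ exceeds $-\tau$, so $|\sigma_{b,y}|\le\sigma_{b,y}+2\tau$. With $\overline u$ the mean of $u$ over all labeled points,
$$\|\widehat q-\widetilde q\|_1=\beta\sum_{b,y}|\sigma_{b,y}|\le\beta(|\overline u|+4B\tau).$$

Both $\mathbb E|\widehat\beta-\beta|$ and $\mathbb E|\overline u|$ are at most $m^{-1/2}$. Adding the three bounds proves the claim. ∎

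### C.2 Proof of Theorem 3

**The instance.** Let $u(1),\dots,u(D)$ be independent fair signs. Let $P_\pm$ be uniform on $\{u=\pm1\}$, and let $D_\pm$ be the sizes of these sets. With probability tending to one, both sizes are at least $D/4$. Set
$$P=\tfrac12(P_++P_-),\qquad\beta=4\delta,\qquad\tau=\frac\varepsilon{32\delta}.$$

The calibration algorithm outputs $1/2$ if two of its labeled features coincide. Otherwise it runs locked binning with $B=1$ and $m=n$. When $D_\pm\ge D/4$ and $D$ is large, Propositions 1 and 2 bound its error by
$$4/\sqrt n+4\beta\tau+O(n^2/D)\le\varepsilon.$$

**An idealized experiment.** Let $N_0=o(\sqrt D)$ be the number of points given to the extractor, including its test point. Each is generated by drawing a sign $b_j$, and then a uniform point of $\{u=b_j\}$. The signs have mean $0$ for source points and mean $\beta$ for target points.

In the idealized experiment, draw the same signs, but choose the points $x_j$ uniformly from $[D]$. These are distinct with probability $1-o(1)$. Set $u(x_j)=b_j$, and give all other points independent fair signs.

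On outcomes with distinct points, the ratio of the real probability to the idealized probability is $\prod_jD/(2D_{b_j})$. This tends to one in probability, since $D_\pm=D/2+O_p(\sqrt D)$. The two experiments are therefore $o(1)$ apart in total variation.

**The lock stays closed.** Run the idealized experiment with a lock that always returns zero. The extractor's view is then independent of all the signs drawn. Given that view, the values of $u$ are independent with nonnegative means.

Each call submits at most two lists of at most $n$ distinct points. By Hoeffding's inequality, each list would open the true lock with probability at most $e^{-n\tau^2/2}$. Since $n\tau^2/2=n\varepsilon^2/(2048\delta^2)$, the runs with the two locks agree except with probability $1/10$.

With the zero lock, the test sign $u(X)$ is fair and independent of $\widehat w(X)$. So $|\widehat w(X)-w(X)|\ge\beta$ with probability at least $1/2$. In the real experiment, this probability is at least $2/5-o(1)$. It therefore exceeds $1/4$ for some fixed $u$ with $D_\pm\ge D/4$. For this $u$, the expected error exceeds $\beta/4=\delta$. ∎

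### C.3 Proof of Theorem 4

**Parameters.** Write $\tau=\tau_n$.

- In case (a), let $\lambda=2\lceil n^\gamma\rceil$. Take the code $\kappa:\{0,1\}^\lambda\to\{-1,1\}^L$ of Fact 3, so that $L=\Theta(n^{1-2\gamma})$. Let $m=L$, and let $s$ be uniform on $\{0,1\}^\lambda$.
- In case (b), let $\lambda=m=n$, and let $L$ be a power of two in $[n^3,2n^3)$. Let $\kappa(s)=s$ be uniform on $\{-1,1\}^L$.

**The model.** A *point* is a triple $x=(a,\nu,z)$, with tag $a\in[L]$, string $\nu\in\{0,1\}^\lambda$ and symbol $z\in\{-1,0,1\}$. Let $F_K(a,\nu)$ be a puncturable pseudorandom function whose values are permutations of $\{-1,0,1\}$ (Fact 1). Define
$$c(x)=F_K(a,\nu)(z),\qquad u(x)=\begin{cases}c(x)\,\kappa(s)_a&\text{if }c(x)\ne0,\\+1&\text{if }c(x)=0.\end{cases}$$

Let $\Pi_{K,s}$ be the $(m,\tau)$-lock for $u$, modified to return zero unless the points in the list have distinct tags. Let $\Gamma=\mathcal O(\Pi_{K,s})$ be its obfuscation. All circuits in this proof are first padded to a common polynomial size. The parameter is $\theta=(K,s,\Gamma)$, with the prior just described.

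Under $P_\theta$, draw $a$ and $\nu$ uniformly, draw a fair sign $c$, and set $z=F_K(a,\nu)^{-1}(c)$. The feature vector is $(\Gamma,a,\nu,z)$, and $u$ is a fair sign. Let $P_+$ be the same law with $c=\kappa(s)_a$, which is $P_\theta$ conditioned on $u=1$. Set
$$Q_{\theta,\beta}=(1-\beta)P_\theta+\beta P_+.$$
Then $w=1+\beta u$. Points with $c=0$ never occur in the model, and are used only in the proof.

**Proof of part 1.** The algorithm reads $\Gamma$ from a feature vector and uses it for locked binning.

In case (a), it uses the first labeled point with each tag. All tags occur, except with probability $Le^{-n/L}$. Given that they do, the chosen points are independent and the average of their laws is the labeled source law.

In case (b), it uses all $n$ points. Their tags are distinct except with probability $1/n$. When they are distinct, the run is the same as with the unmodified lock.

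On the exceptional events, the algorithm returns the uniform $\widehat q$. Proposition 2 gives $\mathbb E\|\widehat q-q\|_1=O(B\tau)$ for every $\theta$, $\beta$ and $\eta$. Proposition 1 completes part 1.

The remaining parts follow from one claim.

**Claim.** *Draw polynomially many independent points, each from $P_\theta$ or from $P_+$, in any fixed pattern. Together with $\Gamma$, they are computationally indistinguishable from independent uniform triples together with an obfuscation of the zero circuit.*

Let $c_j$ be the value of $c$ used to generate the $j$th point. We may assume that the strings $\nu_j$ are distinct, since this fails with negligible probability. We change the experiment in three steps.

**Step 1 (Removing $s$ from the points).** We replace $c_j=\kappa(s)_{a_j}$ by $c_j=0$ for each point drawn from $P_+$, one point at a time.

Fix such a point, and let $p=(a_j,\nu_j)$ and $\sigma=F_K(p)$. The function $z\mapsto u(p,z)$ equals $-1$ at exactly one symbol,
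$$z^-=\sigma^{-1}(-\kappa(s)_{a_j}).$$
The lock uses $K$ only through $u$. It is therefore equivalent to a circuit that stores the punctured key $K\{p\}$, together with $s$, $p$ and $z^-$. By iO, we may obfuscate that circuit instead.

All other points can be generated from $K\{p\}$ and $s$. So $\sigma$ now enters the experiment only through the pair $(z^-,z_j)$. By Fact 1, we may replace $\sigma$ by an independent uniform permutation.

After this replacement, $(z^-,z_j)$ is a uniform ordered pair of distinct symbols, independent of the other random choices. This is true whether $c_j=\kappa(s)_{a_j}$ or $c_j=0$. We can thus change $c_j$ without changing the distribution. We then undo the two replacements, which restores the original circuit.

Once every point from $P_+$ has been treated, $K$ and the points are jointly independent of $s$.

**Step 2 (Removing the lock).** In case (b), fix $K$ and the points. For any fixed list with distinct tags, the values of $u$ are independent over the choice of $s$. Each is either $+1$ or a fair sign. The list opens the lock with probability at most $e^{-n\tau^2/2}$, which is negligible. So $\Pi_{K,s}$ is evasive, and we may replace it by the zero circuit.

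In case (a), let $G$ be the injective generator of Fact 2. For $v\in\{0,1\}^{2\lambda}$, define a circuit $\Pi'_{K,v}$ as follows.

1. Return zero if the list repeats a tag.
2. Form $\xi\in\{-1,0,1\}^L$, where $\xi_a=-c(x)$ if the list contains a point $x$ with tag $a$, and $\xi_a=0$ otherwise.
3. Use Fact 3 to list all $s'$ with $\sum_a\xi_a\kappa(s')_a\ge\tau L$.
4. If some listed $s'$ has $G(s')=v$, run $\Pi_{K,s'}$ on the input. Otherwise return zero.

We check that $\Pi'_{K,G(s)}$ and $\Pi_{K,s}$ agree on every input. Every point with tag $a$ satisfies $c(x)\kappa(s)_a\le u(x)$, including points with $c(x)=0$. If $\Sigma$ opens the lock, it follows that
$$\sum_a\xi_a\kappa(s)_a\ \ge\ -\sum_{x\in\Sigma}u(x)\ \ge\ \tau L,$$
so $s$ is listed. By injectivity, no other string passes the test in item 4. Hence, if $s$ is listed, the two circuits give the same output. If $s$ is not listed, both return zero.

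By iO, we may switch to $\Pi'_{K,G(s)}$. The experiment now depends on $s$ only through $G(s)$, which we may replace by a uniform $v$. Except with probability $2^{-\lambda}$, this $v$ lies outside the range of $G$. Then $\Pi'_{K,v}$ is identically zero, and iO lets us replace it by the zero circuit.

**Step 3 (Removing $K$).** The key is now used only to compute the symbols $z_j$. Replacing $F_K$ by a random function makes them independent and uniform. This proves the Claim.

**Proof of parts 2–4.** Each target point is drawn from a mixture of $P_\theta$ and $P_+$. Conditioning on the mixture components and applying the Claim gives part 2.

Next, let $\phi$ be a bounded, efficiently computable function of the features, and let $X_j$ be one of the source points. Since $u(X_j)$ is a fair sign given $\theta$,
$$\mathbb E[\phi\,u(X_j)]=\mathbb E[\phi\mid u(X_j)=1]-\mathbb E\phi. \tag{5}$$
The conditioning only replaces the law of $X_j$ by $P_+$. By the Claim, the right side of (5) is negligible.

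For part 3, we may clip $\widehat w$ to $[\frac12,\frac32]$. Treating the test point $X$ as a source point in (5),
$$\mathbb E|\widehat w(X)-w(X)|\ge\mathbb E\big[(w(X)-\widehat w(X))\,u(X)\big]=\tfrac12-o(1).$$

For part 4, let $\phi_1,\dots,\phi_n$ be the coefficients. Since $Y_j=(1+u(X_j))/2$, equation (5) gives
$$\mathbb E\sum_j\phi_jY_j=\tfrac12+\tfrac12\sum_j\mathbb E[\phi_j\,u(X_j)]=\tfrac12+o(1).$$
The target mean is $(1+\beta)/2=3/4$. ∎

## D Auxiliary results

A sequence is *negligible* if it is $n^{-\omega(1)}$. Two sequences of distributions are *computationally indistinguishable* if every polynomial-size circuit family has negligible advantage in telling them apart. All hardness assumptions are made against such families. Consequently they remain valid after fixing other random variables in an experiment, and under polynomially many successive replacements.

**Obfuscation.** An *indistinguishability obfuscator* $\mathcal O$ is an efficient randomized map from circuits to circuits that preserves the function computed. For any two sequences of polynomial-size circuits with equal sizes and equal functions, the obfuscations are computationally indistinguishable [5].

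A sequence of distributions over polynomial-size circuits $\Pi$ is *evasive* if $\max_x\Pr(\Pi(x)\ne0)$ is negligible. The obfuscator *hides evasive circuits* if, for every such sequence, $\mathcal O(\Pi)$ is indistinguishable from an obfuscation of the equally padded zero circuit. This follows from the strong indistinguishability obfuscation of [7]. It is not known to follow from iO, and we use it only in Theorem 4(b).

**Fact 1 (Puncturable pseudorandom functions; see [3]).** *If one-way functions exist, there is a pseudorandom function $F_K$ with the following property. For any input $p$ chosen independently of $K$, one can efficiently compute a key $K\{p\}$ that evaluates $F_K$ at all other inputs. Given $K\{p\}$, the value $F_K(p)$ is indistinguishable from uniform.*

Reducing a $\lambda$-bit output modulo 6 gives a permutation of three symbols, with negligible bias.

**Fact 2 (Injective generators; see [23, Chapter 3]).** *If one-way permutations exist, then for even $\lambda$ there is an efficient injective map $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose value at a uniform input is indistinguishable from uniform.*

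The generator outputs $\lambda$ successive hard-core bits followed by the last iterate of the permutation. That last block makes it injective.

**Fact 3 (Reed–Solomon codes concatenated with Hadamard codes [22]).** *For all $\lambda$ and $\tau\in(0,1)$, there is a code $\kappa:\{0,1\}^\lambda\to\{-1,1\}^L$ whose length $L=\Theta(\lambda^2/\tau^4)$ is a power of two. In deterministic time $\mathrm{poly}(\lambda/\tau)$, one can encode a message, and can list all $s$ with $\sum_a\xi_a\kappa(s)_a\ge\tau L$ for a given $\xi\in\{-1,1\}^L$.*

The same holds for $\xi\in\{-1,0,1\}^L$. Decode twice, replacing the zeros first by all $+1$ and then by all $-1$. For each $s$, one of the two replacements does not decrease the sum.
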